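# Cost Bounds for Online Decisions with a Mismatched Model: Task Systems and Paging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online problems such as paging, the expected cost is minimized by the Bayes policy for the true request distribution. A practical system has only a model of that distribution, usually trained with the cross-entropy loss. In this work, we determine how the resulting cost depends on the Kullback–Leibler divergence $D$ between the two distributions, with no assumption on either of them. The starting point is a linear classification error bound for low Bayes error, which we extend to decisions with lasting effects. Suppose a task system has diameter $B$ and Bayes cost at most $t$, and let $\kappa=BD/t$. The worst-case ratio of cost to $t$ is exactly $(1+\sqrt{2\kappa})^2$ for the policy that trusts the model, and exactly $(1+\sqrt\kappa)^2$ for the best policy. For paging with $B=k$ cache slots, the best ratio is $1+\Theta(\sqrt\kappa)$ for small $\kappa$, and $\ln z+O(\ln\ln z)$ when $z=\min(\kappa,k)\ge3$. One polynomial-time policy, which only samples from the model, attains the paging ratio up to a constant factor for all $\kappa$.

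## I. Introduction

In paging, and more generally in metrical task systems [3], requests are served one at a time and each decision changes the state in which the next request is met. When the request distribution is known, the optimal online policy is given by dynamic programming. Its computation and approximation have been studied for three decades [4]–[8]. In practice the distribution is replaced by a trained model, and training minimizes the Kullback–Leibler (KL) divergence to the truth. This raises the question of how much cost a given divergence can cause.

For pure prefetching, where every decision is a separate classification, Vitter and Krishnan showed that a good compressor yields an asymptotically optimal policy [9]. For demand paging, only special cases are understood. Pandurangan and Szpankowski obtained the factor $4+o(1)$ for mixing sources with one particular predictor [10]. The analyses in [5], [6] tolerate a small uniform error in certain pairwise probabilities, which gives a factor close to $2$ for a Markov chain estimated beforehand. Eliáš et al. treated models consisting of a finite list of sequences [13]. Work on next-arrival predictions [11], [12] measures the error of point predictions, and that error stays large on a random source even if the source is known exactly. To our knowledge, the dependence of the cost on the divergence of an arbitrary model has remained open, both for paging and for task systems.

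For classification, Yang et al. [1], [2] answered the corresponding question by bringing the Bayes error into the bound, which then admits a linear form. The same condition is natural for caches, since a useful cache has a low miss rate. In this work, we carry their idea over to problems with a state. The contributions are:

- Tight cost bounds for task systems, both for the model-based policy and for the best policy
- The optimal ratio for paging as a function of the divergence, including its leading constant for large divergence
- A polynomial-time paging policy that is optimal up to a constant factor without knowing the divergence

Consequences for cross-entropy training and for unknown sources are discussed at the end.

## II. Statistical Measures

A *task system* has a finite request set $\mathcal X$, a finite state set and an initial state $s_0$. After seeing request $x_n$, a policy moves from $s_{n-1}$ to a state $s_n$ and pays $\ell(s_{n-1},x_n,s_n)\in[0,\infty]$. Let $\mathcal S(h)$ be the set of states reachable at finite cost after the history $h=x_1^n$. We assume that every request can be served at finite cost from every reachable state, and we consider only policies with finite cost. The system has *diameter* $B$ if
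$$\ell(s,x,s')\le \ell(\tilde s,x,s')+B\qquad\text{for all } h,x,s' \text{ and } s,\tilde s\in\mathcal S(h).\tag{1}$$

In a *metrical task system*, the cost is the distance from $s$ to $s'$ plus a charge $x(s')\ge0$, and $B$ is the diameter of the metric. The $k$-server problem and weighted paging on finite spaces also satisfy (1).

In *paging*, a state is a set $C$ of $k\ge2$ pages. The cost is $|C'\setminus C|$ if $x\in C'$ and infinite otherwise, so $B=k$. As usual, a paging policy can be made *lazy* at no extra cost, meaning that it loads a page only when that page is requested and missing.

Let $pr$ and $q$ be the true and the model distribution of $x_1^N$. Both are arbitrary, apart from a finite divergence
$$D=D_{\rm KL}(pr\|q)=\sum_{x_1^N}pr(x_1^N)\ln\frac{pr(x_1^N)}{q(x_1^N)}.$$
The value functions of the model are given by $V(x_1^N,s)=0$ and
$$V^-(hx,s)=\min_{s'}\big[\ell(s,x,s')+V(hx,s')\big],\qquad V(h,s)=\sum_xq(x|h)\,V^-(hx,s).\tag{2}$$
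Conditional distributions after histories of probability zero are chosen arbitrarily. By (1), both $V^-(hx,\cdot)$ and $V(h,\cdot)$ vary by at most $B$ over $\mathcal S(h)$.

The *model-based policy* always moves to a minimizer in (2). The *Bayes policy* does the same with $pr$ in place of $q$. Their expected total costs under $pr$ are $E_q$ and $E_*$. The expected cost of any other, possibly randomized, policy $\pi$ is $E_\pi\ge E_*$.

As in [1], we impose a threshold $t$ on the Bayes cost. For $\kappa>0$, consider the condition
$$E_*\le t,\qquad BD\le\kappa t.\tag{3}$$
A ratio $\rho$ is *attainable* in a class of systems if, for every system in the class, every $N$ and every $q$, some policy satisfies $E_\pi\le\rho t+\text{const}$ for all $pr$ and $t$ obeying (3). The constant may depend only on $B$ and $\kappa$. The infimum of the attainable ratios is denoted by $\rho(\kappa)$ for all task systems and by $\rho_k(\kappa)$ for paging.

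## III. Cost Bounds for Task Systems

### A. Existing Bounds

For bounded losses without a state, Pinsker's inequality gives $E_q-E_*=O(\sqrt{ND})$ [14]. Hutter replaced this by $O(\sqrt{E_*D}+D)$ [15]. For metrical task systems, Blum and Burch [16] combined $K$ given policies at $1+\varepsilon$ times the cost of the best one, plus $O(\varepsilon^{-1}B\ln K)$. Theorem 2 below has the same form, with the divergence in place of $\ln K$.

For a single classification with Bayes error $E_*=t<1/2$, the linear bound of [1] can be written as
$$D\ \ge\ E_q\ln(2-2t)-E_*\ln\frac1{2t}.\tag{4}$$
Each error of the model requires a fixed amount of divergence, and each Bayes error refunds a larger fixed amount. A bound of this form can be accumulated along a sequence without any dependence on its length.

We also use the observation behind the class prior bound of [1]: if two joint distributions share their conditional part, their divergence equals that of the priors. Hence adjoining the internal randomness of a policy to the requests leaves $D$ unchanged.

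### B. Linear Bound with a Bounded Potential

The obstacle to applying (4) is that two policies occupy different states, so they do not face the same decision. The following lemma absorbs this difference into a bounded potential.

**Lemma 1.** *Let $D_{\rm KL}(\mathbb P\|\mathbb Q)=D$ and let $\mathcal F_0\subset\dots\subset\mathcal F_J$ be a filtration. Let $\Phi_j$ be adapted, with values in an interval of length $S>0$ and with $\Phi_0=\Phi_J=0$. Let $a_j,b_j\ge0$ be bounded and $\mathcal F_{j-1}$-measurable, and suppose that*
$$\mathbb E_{\mathbb Q}[\Phi_j\mid\mathcal F_{j-1}]\le\Phi_{j-1}-a_j+b_j.\tag{5}$$
*Then $\bar a=\mathbb E_{\mathbb P}\sum_ja_j$ and $\bar b=\mathbb E_{\mathbb P}\sum_jb_j$ satisfy*
$$\bar a\le(1+\varepsilon)\,\bar b+(1+1/\varepsilon)\,SD\qquad\text{for all }\varepsilon>0.\tag{6}$$
*Equivalently, $\sqrt{\bar a}\le\sqrt{\bar b}+\sqrt{SD}$.*

*Proof.* Put $c=S/\varepsilon$ and shift $\Phi_j$ by a constant to obtain $Y_j\in[c,c+S]$. Suppose that $y,y'\in[c,c+S]$ and $y'-y\le b-a$ with $a,b\ge0$. The mean value theorem gives a $\xi\in[c,c+S]$ with
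$$\ln\frac{y'}y=\frac{y'-y}{\xi}\le\frac bc-\frac a{c+S}.$$
Apply this with $y=Y_{j-1}$ and $y'=\mathbb E_{\mathbb Q}[Y_j|\mathcal F_{j-1}]$. It shows that $Y_je^{Z_j}$ is a $\mathbb Q$-supermartingale, where
$$Z_j=\sum_{i\le j}\Big(\frac{a_i}{c+S}-\frac{b_i}c\Big).$$
Since $Y_0$ and $Y_J$ are the same constant, $\mathbb E_{\mathbb Q}e^{Z_J}\le1$. The Donsker–Varadhan inequality now gives the analogue of (4):
$$D\ge\mathbb E_{\mathbb P}Z_J-\ln\mathbb E_{\mathbb Q}e^{Z_J}\ge\frac{\bar a}{c+S}-\frac{\bar b}c.$$
Multiplying by $c+S$ yields (6). Minimizing over $\varepsilon$ yields the last statement. ∎

Condition (5) involves only the model, while the conclusion holds under the true distribution. In all applications $J=2N$. Step $2n-1$ reveals $x_n$, and step $2n$ serves it.

### C. Bound for the Model-Based Policy

**Theorem 1.** *In every task system of diameter $B$,*
$$\sqrt{E_q}\le\sqrt{E_*}+\sqrt{2BD}.\tag{7}$$
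*Under (3), therefore, $E_q\le(1+\sqrt{2\kappa})^2\,t$. For every $\kappa>0$, this ratio is tight for the model-based policy, already on a metric with two points.*

*Proof.* Let $s_n$ and $s_n^*$ be the states of the model-based and the Bayes policy. Define
$$\Phi_{2n-1}=V^-(x_1^n,s_{n-1})-V^-(x_1^n,s^*_{n-1}),\qquad\Phi_{2n}=V(x_1^n,s_n)-V(x_1^n,s_n^*).$$
These values lie in $[-B,B]$, and $\Phi_0=\Phi_{2N}=0$. By (2), the odd steps satisfy (5) with $a=b=0$.

Let $a_{2n}$ and $b_{2n}$ be the costs the two policies pay for $x_n$. The model-based policy attains the minimum in (2), so
$$V^-(x_1^n,s_{n-1})=a_{2n}+V(x_1^n,s_n),\qquad V^-(x_1^n,s^*_{n-1})\le b_{2n}+V(x_1^n,s_n^*).$$
Subtracting gives (5) for the even steps. Lemma 1 with $S=2B$ proves (7).

For tightness we use two facts. First, in a metrical task system with all distances equal to $B$, let
$$W_n(s)=\mathbb E_q\Big[\sum_{i\ge n}x_i(s)\,\Big|\,x_1^n\Big].$$
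If $|W_n(s)-W_n(s')|\le B$ always holds, backward induction in (2) shows that never moving is optimal under $q$. It is the only optimal policy if the inequality is strict. Second, the binary divergence satisfies $d(\theta p\|p)=p(\theta\ln\theta-\theta+1)+O(p^2)$ for fixed $\theta$. Hence, for fixed $r>1$,
$$r^2\,d(p/r\,\|\,p)+d(rp\,\|\,p)=p\,(r-1)^2+O(p^2).\tag{8}$$

Take two states $u,v$ at distance $B$ and start in $u$. A request names one state and charges it $\delta$. Fix $\lambda<2B$. Under $q$, the requests form a stationary Markov chain that changes its value with probability $\delta/\lambda$. For small $\delta$,
$$|W_n(u)-W_n(v)|\le\delta\sum_{i\ge0}(1-2\delta/\lambda)^i=\lambda/2<B,$$
so the model-based policy stays in $u$.

Under $pr$, the chain is stationary, leaves $u$ with probability $\delta/(r\lambda)$ and leaves $v$ with probability $r\delta/\lambda$. It names $u$ with probability $r^2/(1+r^2)$. Comparing with the policy that moves to $v$ and stays there, and using (8), we get
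$$E_q=\frac{N\delta r^2}{1+r^2},\qquad E_*\le t:=B+\frac{N\delta}{1+r^2},\qquad D\le\ln2+\frac{N\delta}{1+r^2}\Big(\frac{(r-1)^2}\lambda+O(\delta)\Big).$$
For any $1<r<1+\sqrt{2\kappa}$, condition (3) holds when $\lambda$ is close to $2B$, $\delta$ is small and $N$ is large. As $N\to\infty$, we have $t\to\infty$ and $E_q/t\to r^2$. ∎

### D. Bound for the Best Policy

A policy that allows for errors in the model can do better. The gain is exactly a factor of two in the divergence.

**Theorem 2.** *For every task system of diameter $B$, every $q$ and every $\varepsilon>0$, there is a randomized policy $\pi$ such that, for all $pr$,*
$$E_\pi\le(1+\varepsilon)E_*+(1+1/\varepsilon)BD.\tag{9}$$
*Moreover, $\rho(\kappa)=(1+\sqrt\kappa)^2$ for every $\kappa>0$, and the lower bound holds on uniform metrics.*

*Proof.* Take finitely many distributions $pr_i$ with Bayes costs $E_*^i$ and finite divergence from $q$. Take probability weights $w_i$, discard those equal to zero, and put $\bar q=\sum_iw_i\,pr_i$. In this proof, $V$ and $V^-$ are the value functions of $\bar q$. Define
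$$\underline V(h)=\min_{s\in\mathcal S(h)}V(h,s),\qquad\underline V^-(hx)=\min_{s\in\mathcal S(h)}V^-(hx,s),$$
and
$$a_{2n-1}=\underline V(x_1^{n-1})-\mathbb E_{\bar q}\big[\underline V^-(x_1^n)\,\big|\,x_1^{n-1}\big],\qquad a_{2n}=\underline V^-(x_1^n)-\underline V(x_1^n).$$
Both quantities are nonnegative by (2), and neither depends on $i$. Under $\bar q$, their expected sum telescopes to $V(\emptyset,s_0)$, the optimal cost for $\bar q$.

Let $s_n^*$ and $b_{2n}$ be the states and costs of the Bayes policy for $pr_i$, and let $b_{2n-1}=0$. Put
$$\Phi_{2n-1}=\underline V^-(x_1^n)-V^-(x_1^n,s^*_{n-1}),\qquad\Phi_{2n}=\underline V(x_1^n)-V(x_1^n,s_n^*).$$
By (2), condition (5) holds under $\bar q$, and $\Phi_0=\Phi_{2N}=0$. This time the potential lies in $[-B,0]$. We apply (6) with $S=B$ and average over $i$:
$$V(\emptyset,s_0)\le(1+\varepsilon)\sum_iw_iE_*^i+(1+1/\varepsilon)B\sum_iw_iD_{\rm KL}(pr_i\|\bar q).$$
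Replacing $\bar q$ by $q$ increases the last sum by $D_{\rm KL}(\bar q\|q)\ge0$. Thus, for every $w$, some deterministic policy satisfies (9) on average over $i$.

There are finitely many deterministic policies. By von Neumann's minimax theorem, one mixture of them satisfies (9) for all $i$. The mixtures satisfying (9) for a given $pr$ form a closed subset of a compact simplex, so one mixture satisfies it for all $pr$. The choice $\varepsilon=\sqrt\kappa$ gives $\rho(\kappa)\le(1+\sqrt\kappa)^2$.

For the lower bound, take $K$ states at mutual distance $B=1$, and $J$ rounds of $R$ requests each. Under $q$, independently for each state and round, a burst begins at the first request with probability $\delta$. A burst charges its state $\delta$ per request. It stops after each request with probability $\delta$, and at the latest at the end of the round. Its expected remaining charge is at most $1$, so never moving is optimal. Hence every policy pays at least $J\delta\,(1-(1-\delta)^R)$ under $q$.

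Let $pr_s$ differ from $q$ only at state $s$, where bursts begin with probability $\delta/r$ and stop with probability $r\delta$. Moving to $s$ and staying there shows that $E_*\le t:=1+J\delta/r^2$. By the chain rule and (8),
$$D\le J\Big[d(\delta/r\|\delta)+\frac\delta r\cdot\frac1{r\delta}\,d(r\delta\|\delta)\Big]=\frac{J\delta}{r^2}\big((r-1)^2+O(\delta)\big).$$
So (3) holds for $1<r<1+\sqrt\kappa$ and small $\delta$, whatever the value of $K$.

Under $q$, the likelihood ratios $pr_s/q$ are bounded, independent and identically distributed with mean one. For fixed $\delta,R,J$, the mixture $K^{-1}\sum_spr_s$ therefore approaches $q$ in total variation as $K\to\infty$. Total costs are at most $2JR$. Thus every policy pays at least $J\delta(1-(1-\delta)^R)-o(1)$ under some $pr_s$. For large $R$ and $J$, the ratio of this cost to $t$ approaches $r^2$, while $t\to\infty$. ∎

## IV. Cost Bounds for Paging

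In general task systems, the ratio grows linearly for large $\kappa$. In paging, it grows only logarithmically.

**Theorem 3.** *For $0<\kappa\le3$,*
$$1+\sqrt\kappa/6\ \le\ \rho_k(\kappa)\ \le\ (1+\sqrt\kappa)^2.$$
*If $z=\min(\kappa,k)\ge3$, then $\rho_k(\kappa)=\ln z+O(\ln\ln z)$, with an absolute implied constant.*

The first upper bound follows from Theorem 2. The remaining bounds are proved in the next two subsections.

We write $\mathrm{opt}$ for the offline optimum of a sequence, so that $\mathbb E_{pr}[\mathrm{opt}]\le E_*$, and $H_k$ for the harmonic number. Cut a sequence greedily into maximal *phases* with at most $k$ distinct pages. Let $P_i$ be the set of pages in phase $i$, let $P_0$ be the initial cache, and put $m_i=|P_i\setminus P_{i-1}|$. We use three classical facts.

- **(F1)** $\sum_im_i\le2\,\mathrm{opt}$ [17].
- **(F2)** The lazy randomized marking policy starts phase $i$ with cache $P_{i-1}$. Its expected number of misses in the phase is at most $m_i(1+\ln(k/m_i))$, and zero if $m_i=0$ [17].
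- **(F3)** Some randomized policy has expected cost at most $H_k\,\mathrm{opt}$, up to an additive constant depending only on $k$ [18].

### A. Lower Bounds

We use a block version of the classical lower bound sequences [17], [20]. For $1\le L\le k$, let $m=\lfloor k/L\rfloor$. There are $L+1$ blocks of $m$ pages and $k-Lm$ permanent pages, so exactly $m$ pages are outside any cache. Initially, one block is *absent* from the cache.

The sequence has $J$ rounds of $L$ stages, and all blocks are unmarked when a round begins. Stage 1 marks the absent block. Each later stage marks one more block, which under $q$ is uniform among the unmarked ones. The block that survives unmarked is the absent block of the next round. A stage consists of $m+1$ sweeps through all permanent and marked pages.

Consider a lazy policy in stage $i$. If each of the last $m$ sweeps contains a miss, these sweeps cost at least $m$. Otherwise the policy ends the stage with its $m$ missing pages inside the $L+1-i$ unmarked blocks. The first sweep of the next stage then costs at least $m/(L+1-i)$ in expectation. No sweep is counted twice, so the cost of every policy under $q$ is at least
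$$JmH_L-m.\tag{10}$$

In each round, identify the survivor by its rank among the $L$ candidates. Under $q$ these ranks are independent and uniform. We define two families $pr_\omega$, indexed by $\omega\in\{1,\dots,L\}^J$, each of which averages to $q$. Every policy then pays at least (10) under some member of the family.

*Large divergence.* Let $L=\lfloor z/(2\ln z)\rfloor$, and let $pr_\omega$ be $q$ conditioned on the ranks being $\omega$. Evicting the survivor in each round gives $E_*\le t:=Jm$. Since $D=J\ln L$ and $m\ge k/(2L)$, we have $kD/t\le2L\ln L\le\kappa$. Letting $J\to\infty$ gives
$$\rho_k(\kappa)\ge H_L\ge\ln z-\ln\ln z-\ln2.$$

*Small divergence.* Let $L=2$ and $\gamma=\sqrt{\kappa/3}$. Under $pr_\omega$, the ranks agree with $\omega$ independently with probability $(1+\gamma)/2$. Evicting the likelier survivor, and correcting the choice if it was wrong, gives $E_*\le t:=Jm(3-\gamma)/2$. Since $D\le J\gamma^2$ and $k\le3m$, condition (3) holds. Hence
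$$\rho_k(\kappa)\ge\frac3{3-\gamma}\ge1+\frac{\sqrt\kappa}6.$$

### B. Upper Bound by Reducing the Diameter

We confine the cache to a slightly larger virtual cache that is managed without the model. This reduces the diameter, and with it the weight of $D$ in (7). The virtual cache uses the multiplicative update of Bansal, Buchbinder and Naor [19], with enough slack to allow independent rounding.

**Lemma 2.** *Let $k\ge3$ and let $M\ge\ln^2k$ be an integer. A randomized online procedure maintains sets $U_n$ with $U_0=P_0$, $x_n\in U_n$ and $k\le|U_n|\le k+2M$. The set changes only on a miss, by adding $x_n$ and removing at most one page. On every sequence, the expected number of misses is at most $(\ln(1+k/M)+O(1))\,\mathrm{opt}$.*

*Proof.* Let $\nu=M/k$ and $\varepsilon=1/\ln k$. Keep numbers $y_p\in[0,1]$, initially $0$ on $P_0$ and $1$ elsewhere. Write $A=\{p:y_p<1\}$ and $u=|A|-k$. On a request $x$, set $y_x=0$. Then raise every $y_p$ with $p\in A\setminus\{x\}$ continuously at rate $y_p+\nu$ until
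$$\sum_{p\in A}y_p\ge(1+\varepsilon)(u-M).\tag{11}$$
While (11) fails, the total rate of increase is at most
$$(1+\varepsilon)(u-M)+\nu(k+u)\le(1+\varepsilon+\nu)\,u.$$

Let $O$ be the cache of the offline optimum, which serves each request first, and let
$$\Psi=\sum_{p\notin O}\ln\frac{1+\nu}{y_p+\nu}\ge0.$$
Initially $\Psi=0$. Each offline miss raises $\Psi$ by at most $\ln(1+1/\nu)$. Setting $y_x=0$ has no effect, because $x\in O$. During the continuous update, $\Psi$ falls at rate $|A\setminus O|\ge u$. The total increase of all $y_p$ is therefore at most $(1+\varepsilon+\nu)\ln(1+1/\nu)\,\mathrm{opt}$.

Draw independent uniform thresholds $\theta_p\in(0,1)$, and let $T=\{p:y_p<\theta_p\}$. A request $x$ misses $T$ with probability equal to the value of $y_x$ before it is reset. The sum of these values is at most the total increase plus the number of distinct requested pages outside $P_0$, and that number is at most $\mathrm{opt}$. Since $\varepsilon\ln(1+1/\nu)\le2$ and $\nu\ln(1+1/\nu)\le1$, the expected number of misses of $T$ is at most $(\ln(1+k/M)+4)\,\mathrm{opt}$.

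After each update, $Z=|A\setminus T|$ is a sum of independent indicators whose mean $\mu$ is the left side of (11). An *overflow* $|T|>k+2M$ implies $Z<\mu/(1+\varepsilon)-M$. By Markov's inequality for $e^{-\varepsilon Z}$, its probability is at most
$$\exp\Big(\frac{\varepsilon\mu}{1+\varepsilon}-\varepsilon M-\mu(1-e^{-\varepsilon})\Big)\le e^{-\varepsilon M}\le\frac1k.$$

Now define $U$. On a miss, add the requested page. If the size then exceeds $k+2M$, remove a page outside the updated $T$. If there is no such page, an overflow has occurred. In that case remove a page outside the updated cache of an independent marking policy, and call this removal *exceptional*.

Every miss of $U$ is either a miss of $T$, or the first request to a page after its exceptional removal. In the second case it is also a miss of the marking policy. So an exceptional removal at time $n$ requires an overflow together with a miss of $T$ or of the marking policy. The overflow depends only on the thresholds of pages other than $x_n$, and is independent of those misses. By (F1) and (F2), the expected number of exceptional removals is $k^{-1}O(\ln k)\,\mathrm{opt}=O(\mathrm{opt})$. ∎

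We now complete the proof of Theorem 3. If $\kappa>k/\ln^3k$, then $\ln k\le\ln z+3\ln\ln k$, and (F3) gives the bound. Otherwise $z=\kappa$, and we put $M=\lceil k/(\kappa\ln\kappa)\rceil$, so that
$$\ln^2k\le M\le\frac{2k}{\kappa\ln\kappa}.$$

Consider the task system whose requests are the pairs $(x_n,U_n)$, in which the cache must satisfy $x_n\in C_n\subset U_n$. Two $k$-subsets of $U_n$ differ by at most $2M$ pages, so this system has diameter $2M$. The sets $U_n$ are generated from the requests in the same way under $pr$ and $q$, so the divergence is still $D$.

To bound the Bayes cost of this system, let $C^*_n$ be the cache of the lazy Bayes policy for the original problem. Maintain $C_n^*\cap U_n\subset C_n\subset U_n$ as follows. On a miss, evict the page just removed from $U$ if it is in the cache, and otherwise evict a page outside $C_n^*$. Every miss is then a miss of $C^*$ or of $U$. By Lemma 2, the new Bayes cost is at most
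$$t'=\big(\ln(1+\kappa\ln\kappa)+O(1)\big)\,t.$$

The model-based policy of the new system is a randomized paging policy. Since $4MD\le8t/\ln\kappa$, Theorem 1 bounds its cost by
$$\Big(\sqrt{t'}+\sqrt{8t/\ln\kappa}\Big)^2=\big(\ln\kappa+\ln\ln\kappa+O(1)\big)\,t.\qquad∎$$

## V. Polynomial-Time Paging Policies

The policies above need not be efficiently computable. We now assume only that continuations of a history can be sampled from $q$, as with an autoregressive model. After a history of model probability zero, evictions that depend on the model are arbitrary.

### A. Bound for the Dominating Distribution Policy

Let $\tau_n(p)$ be the time of the first request to $p$ after time $n$, or $\infty$ if there is none. Put
$$\alpha_n(p,p')=q\big(\tau_n(p)<\tau_n(p')\,\big|\,x_1^n\big).$$
Then $\alpha_n(p,p)=0$ and $\alpha_n(p,p')+\alpha_n(p',p)\le1$. By the union bound, $\alpha_n$ satisfies the triangle inequality.

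We use the policy of Lund, Phillips and Reingold [5] with sampled probabilities. Fix $0<\eta<1$. On a miss with cache $C$, estimate $\alpha_n$ by the empirical frequencies $\hat\alpha$ in $R=\lceil2\eta^{-2}\ln k\rceil$ continuations. Then evict a page drawn from a distribution $\mu$ on $C$ such that
$$\sum_p\mu(p)\,\hat\alpha(p,r)\le1/2\qquad\text{for all }r\in C.$$
Such a $\mu$ exists by the minimax theorem, since $\sum_{p,r}w(p)w(r)\hat\alpha(p,r)\le1/2$ for every distribution $w$. It is found by a linear program with $k$ variables.

For fixed $r$, Hoeffding's lemma gives $\mathbb E\max_{p\in C}(\alpha_n-\hat\alpha)(p,r)\le\sqrt{\ln k/(2R)}\le\eta/2$. Hence the evicted page $p'$ satisfies
$$\mathbb E\,\alpha_n(p',r)\le(1+\eta)/2\qquad\text{for each fixed }r\in C.\tag{12}$$

With exact probabilities and $q=pr$, Pabbaraju and Vakilian proved the factor $2$ by a charging argument [6]. We give a potential for that factor, which makes Lemma 1 applicable.

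**Theorem 4.** *For all $pr$ and $q$, this policy satisfies*
$$E_\pi\le\frac2{1-\eta}\big(\sqrt{E_*}+\sqrt{kD}\big)^2.$$

*Proof.* Let $C_n$ be the cache of the policy and $C^*_n$ that of the lazy Bayes policy. Define
$$\Phi_{2n}=\min_\sigma\sum_{p\in C_n^*}\alpha_n(p,\sigma(p)),$$
where $\sigma$ ranges over the bijections $C_n^*\to C_n$. By the triangle inequality, a minimizer can be chosen to fix every page of $C_n^*\cap C_n$. With such a minimizer $\sigma$ from time $n-1$, define
$$\Phi_{2n-1}=\sum_{p\in C^*_{n-1}}q\big(\tau_{n-1}(p)<\tau_{n-1}(\sigma(p))\,\big|\,x_1^n\big).$$
Then $\Phi_0=\Phi_{2N}=0$ and
$$0\le\Phi_{2n},\ \Phi_{2n+1}\le|C_n^*\setminus C_n|\le k.\tag{13}$$
The filtration reveals $x_n$ in step $2n-1$ and the random choices of the policy in step $2n$. The odd steps satisfy (5) with $a=b=0$.

For an even step, write $x=x_n$. A pair $(p,\sigma(p))$ not containing $x$ contributes exactly $\alpha_n(p,\sigma(p))$ to $\Phi_{2n-1}$. We modify $\sigma$ into a bijection between the new caches.

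1. *Neither policy misses.* The pair $(x,x)$ contributes zero, and we keep $\sigma$.
2. *Only the Bayes policy misses, and it evicts $e$.* Let $p=\sigma^{-1}(x)$. Remove the pairs $(p,x)$ and $(e,\sigma(e))$. Add $(x,x)$, and add $(p,\sigma(e))$ if $p\ne e$. The sum grows by at most $1$.
3. *Our policy misses, and it evicts $p'$.* Let $e=x$ if the Bayes policy hits, and otherwise let $e$ be the page it evicts. The page $r=\sigma(e)$ is determined before our random choices. Replace $(e,r)$ by $(x,x)$. This lowers the sum by $1$ if $e=x$, and does not raise it otherwise. If $p'\ne r$, also replace $(\sigma^{-1}(p'),p')$ by $(\sigma^{-1}(p'),r)$. This raises the sum by at most $\alpha_n(p',r)$, whose mean is bounded by (12).

In all cases, (5) holds with
$$a_{2n}=\tfrac{1-\eta}2\,\mathbf 1[x\notin C_{n-1}],\qquad b_{2n}=\mathbf 1[x\notin C^*_{n-1}].$$
Lemma 1 with $S=k$ proves the theorem. ∎

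### B. One Policy for All Divergences

**Theorem 5.** *There is a polynomial-time policy, depending on neither $t$ nor $\kappa$, such that (3) implies*
$$E_\pi\le\big(43+4\ln(1+\kappa)\big)\,t.$$
*On every fixed sequence, its expected cost is also at most $(8+4\ln k)\,\mathrm{opt}$.*

*Proof.* In phase $i$, simulate two policies from the cache $P_{i-1}$: the policy of Theorem 4 with $\eta=1/3$, and the marking policy. Let $d_i$ and $r_i$ be their numbers of misses in the phase.

The real cache also starts from $P_{i-1}$ and follows the alternating rule of [17]. On odd-numbered misses it evicts a page outside the first simulated cache, and on even-numbered misses a page outside the second, both taken after the current request. The number of real pages outside a simulated cache starts at zero and rises by at most one per miss of that simulation. It falls by one at each real miss of the matching parity, and no real miss raises it. So the real cache has at most $2\min(d_i,r_i)+1$ misses, and none if $m_i=0$.

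When the next phase begins, the real cache is reset to $P_i$. This costs at most $m_i$, because the cache lies in $P_{i-1}\cup P_i$. The total cost is therefore at most
$$2\sum_i\min(d_i,r_i)+2\sum_im_i.\tag{14}$$
The bound for fixed sequences follows from (F1) and (F2).

For the first bound, define a lazy comparison policy that also restarts from $P_{i-1}$, and on a miss evicts a page outside the updated Bayes cache $C^*$. By the same counting argument, its misses in phase $i$ are at most the Bayes misses in that phase plus the initial value of $|P_{i-1}\setminus C^*|$. This initial value is zero for $i=1$. For $i>1$ it is at most the number of Bayes misses in phase $i-1$, during which every page of $P_{i-1}$ was requested. Hence the comparison policy has at most $2t$ misses in expectation.

Let $M=k/(1+\kappa)$, which is used only in the analysis. Call a time in phase $i$ *active* if at most $M$ distinct pages outside $P_{i-1}$ have been requested in the phase up to and including that time. At active times, the first simulated cache and the comparison cache lie in a common set of at most $k+M$ pages.

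At active times $n$, define $\Phi_{2n}$, $\Phi_{2n+1}$, $a_{2n}$ and $b_{2n}$ for these two caches as in Theorem 4. At all other times, including $n=0$, set them to zero. By (13), the potential lies in $[0,M]$. Condition (5) still holds, because becoming inactive only lowers the potential to zero. Likewise, a restart replaces the old bijection by the identity, whose value is zero, before the three cases are applied.

Since $MD\le t$, Lemma 1 bounds the expected number of misses of the first simulation at active times by
$$3\big(\sqrt{2t}+\sqrt{MD}\big)^2\le3(1+\sqrt2)^2\,t<17.5\,t.$$
If $m_i\le M$, all of phase $i$ is active. Otherwise (F2) gives $\mathbb E\,r_i\le m_i(1+\ln(1+\kappa))$ for the given sequence. By (F1), the expectation of (14) is at most
$$35t+4\big(1+\ln(1+\kappa)\big)t+4t.\qquad∎$$

By Theorem 3, this policy is optimal up to a constant factor for all $k$ and $\kappa$.

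### C. Cross-Entropy Loss and Unknown Sources

The divergence is the cross-entropy of the model minus the entropy of the source. Taking equality in (3),
$$\kappa=k\cdot\frac{\text{excess log-perplexity per request}}{\text{Bayes miss rate}}.$$
Theorem 3 thus identifies two scales. A ratio close to one can be guaranteed exactly when the excess log-perplexity is small compared with the Bayes miss rate divided by $k$. Once it is comparable to the miss rate itself, the guarantee is $\ln k$ to first order, the same as without a model.

Three choices of $q$ allow a comparison with earlier results.

*Markov sources.* The first-order add-one predictor satisfies $D\le|\mathcal X|^2\ln(N+1)$ for every Markov chain. Theorem 4 gives
$$E_\pi\le\frac2{1-\eta}\Big(\sqrt{E_*}+|\mathcal X|\sqrt{k\ln(N+1)}\Big)^2.$$
No condition on the chain is needed, and in contrast to [6] there is no separate training set.

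*Stationary sources.* Following [21], mix the add-one predictors of orders $j\le N$ with weights proportional to $2^{-j}$. This model can be sampled in polynomial time, and $D=o(N)$ for every stationary source. Theorem 4 gives $E_\pi\le\frac2{1-\eta}E_*+o(N)$. This improves the factor $4$ of [10] and removes its mixing assumption. Without a limit on computation, Theorem 1 gives $E_q=E_*+o(N)$ for every universal code, which is the counterpart of [9] for demand paging.

*Lists of sequences.* Let $q$ be uniform on $K$ sequences, one of which is the input. Eliáš et al. obtain the cost $\mathrm{opt}+k\log K$, which they combine with the worst-case bound $O(\log k)\,\mathrm{opt}$ [13]. Here $D=\ln K$, so for $\mathrm{opt}>0$ Theorem 5 gives
$$O\big(\mathrm{opt}\cdot\ln(2+k\ln K/\mathrm{opt})\big).$$
For example, when $k\ln K=\mathrm{opt}\cdot\ln k$, the ratio falls from $O(\ln k)$ to $O(\ln\ln k)$.

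## VI. Conclusion

In this work, the linear classification error bound of [1] was extended to online decisions by means of a bounded potential. For task systems, this gave the exact worst-case effect of a KL mismatch on the model-based policy and on the best policy. For paging, the optimal ratio was shown to pass from $1+\Theta(\sqrt\kappa)$ to $(1+o(1))\ln\min(\kappa,k)$, and one sampling policy attains it up to a constant factor. The constant in front of $\sqrt\kappa$ and the second-order term for large $\kappa$ remain undetermined for paging.
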